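# Symmetric kernels and algebraic curves: which analytic kernels can be symmetrized efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract.** The antisymmetrization of a product kernel is a determinant, whereas its symmetrization is a permanent. We determine all real analytic kernels, in any dimension, for which this permanent can be evaluated exactly with polynomially many operations. Unless VP = VNP, they are the kernels of finite rank and those that come from a Cauchy kernel on a compact Riemann surface. For the latter, we prove a determinant formula that extends the classical evaluation of Cauchy permanents to every genus. The lower bound holds even if arbitrary analytic functions of boundedly many arguments have unit cost. It follows, under the same hypothesis, that no universal analytic kernel for particles in two or more dimensions can be symmetrized efficiently. On the line, the hyperbolic secant is the only decaying stationary analytic kernel that can.

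## 1 Introduction

Identical particles, the points of a cloud, and the elements of a set have no preferred order, and kernels for such data should respect this. Klus, Gelß, Nüske, and Noé [1] average a conventional kernel over all permutations, with signs for fermions and without signs for bosons. If the conventional kernel is a product of one-particle kernels $k$, as the Gaussian is, the averages for $N$ particles are
$$k_a(x,y)=\frac1{N!}\det[k(x_i,y_j)],\qquad k_s(x,y)=\frac1{N!}\operatorname{per}[k(x_i,y_j)].$$
Both inherit universality, but only the first is known to be cheap. In [1], quotients of determinants are proposed as a substitute for $k_s$, and the efficient evaluation of symmetric kernels is left for future research.

Valiant's theorem on the permanent [2] does not settle this problem, since a kernel matrix has only $O(N)$ parameters and we are free to choose $k$. Indeed, Barvinok [3] evaluates permanents of bounded rank, and Borchardt [4] expresses the permanent of a Cauchy matrix as a quotient of determinants. Variants and further formulas can be found in [5, 6, 7], and the search for other tractable families is discussed in [8]. The closest negative results concern monomial symmetric polynomials [9, 10]. These contain, up to scaling, the Gaussian permanents with integer nodes $y_j$.

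We solve the problem for all analytic one-particle kernels. Our contributions are as follows:

- We evaluate permanents of Cauchy kernels on compact Riemann surfaces of any genus with polynomially many operations.
- We prove that every other analytic kernel of infinite rank is intractable unless VP = VNP. No algebraic structure is assumed. The curve is constructed from the existence of a fast algorithm.
- We deduce that universality and tractability are compatible only for one-dimensional particles, and we identify the unique decaying stationary example.

The passage from power sums to matchings in Proposition 4.1 generalizes the argument of Curticapean, Limaye, and Srinivasan [9]. Lemma 2.5 is a version of the techniques of Strassen [11] and Bläser and Jindal [12]. That higher genus might be tractable was suggested to us by the bosonization of superconformal ghosts [13], although our proof does not use it.

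Section 2 contains the definitions and the main theorem. The algorithm is derived in Section 3 and the converse in Section 4. Consequences for kernel methods follow in Section 5, and open problems in Section 6.

## 2 Kernels and their evaluation

We first describe the two classes of kernels that occur in the classification and then fix the model of computation.

### 2.1 Two classes of kernels

Let $\mathbb X,\mathbb Y\subset\mathbb R^D$ be open and connected. A *kernel* is any real analytic function $k\colon\mathbb X\times\mathbb Y\to\mathbb R$. Positive definiteness is needed only in the applications. We write $[z]$ for the coefficient of the product $z_1\cdots z_n$ of all variables, so that
$$\operatorname{per}A=[z]\prod_i\Big(1+\sum_jA_{ij}z_j\Big).\tag{1}$$
Such coefficients can be computed *modulo squares*, that is, with the relations $z_j^2=0$.

**Definition 2.1 (Finite rank).** A function of two arguments has *finite rank* if it is of the form $\varphi(x)\cdot\psi(y)=\sum_{a=1}^d\varphi_a(x)\psi_a(y)$.

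For two vectors $\zeta,\zeta^*$ of $d$ variables, define a linear functional on monomials by $\langle\zeta^\alpha(\zeta^*)^\beta\rangle=\alpha!\,\delta_{\alpha\beta}$. It replaces $\zeta^*$ by $\nabla_\zeta$ and evaluates at zero. For a kernel of finite rank,
$$\operatorname{per}[k(x_i,y_j)]=\Big\langle\prod_i\big(\varphi(x_i)\cdot\zeta\big)\prod_j\big(\psi(y_j)\cdot\zeta^*\big)\Big\rangle,$$
which takes $N^{O(d)}$ operations [3].

**Definition 2.2 (Cauchy type).** Let $C$ be a compact Riemann surface, $\Sigma\subset C$ a non-empty finite set, and $C^\circ=C\setminus\Sigma$. A *Cauchy kernel* is a rational function $S$ on $C\times C$ whose only pole in $C^\circ\times C^\circ$ is a simple pole along the diagonal. A kernel $k$ is of *Cauchy type* if, on some non-empty open set $U\times V$,
$$k(x,y)=\rho(x)\,\sigma(y)\,S(u(x),v(y)).\tag{2}$$
Here $\rho,\sigma$ are complex-valued analytic functions without zeros, and $u\colon U\to C^\circ$, $v\colon V\to C^\circ$ are analytic maps with disjoint images.

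### 2.2 Tractability

Kernel evaluations involve transcendental functions, so we choose a generous model. An *algorithm of arity $r$* is a finite decision tree. Each node either applies an analytic function, defined on an open set, to at most $r$ inputs or earlier values, or branches on the sign of such a value. The *cost* is the depth of the tree.

**Definition 2.3 (Tractable kernel).** A kernel is *tractable* if there are an integer $r$ and non-empty open sets $U\subset\mathbb X$, $V\subset\mathbb Y$ such that, for every $N$, some algorithm of arity $r$ and cost $N^{O(1)}$ computes $\operatorname{per}[k(x_i,y_j)]$ on $U^N\times V^N$.

The generic $n\times n$ permanent has arithmetic circuits over $\mathbb C$ of size $n^{O(1)}$ if and only if VP = VNP [2]. This is conjectured to be false.

**Theorem 2.4.** *Let $k$ be a real analytic kernel.*

1. *If $k$ has finite rank or is of Cauchy type, then it is tractable.*
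2. *If $k$ is tractable and belongs to neither class, then* VP = VNP.

The following lemma turns analytic computations into arithmetic circuits. The component $\mu'$ may be absent.

**Lemma 2.5.** *Let a map $\mu=(\mu',\mu'')$ and a function $G$ be computed near $x^1\in\mathbb C^L$ in $c$ holomorphic steps of arity $r$, without branching. Suppose that $\mu$ is a submersion at $x^1$, that $\mu'(x^1)=0$, and that $G=F\circ\mu''$ on $\{\mu'=0\}$, where $F$ is a polynomial of degree at most $n$. For fixed $r$, the polynomial $F$ then has an arithmetic circuit of size polynomial in $c,L,n$.*

*Proof.* Let $A$ be the argument of $F$, let $a=\mu''(x^1)$, and let $J$ be a right inverse of $d\mu(x^1)$. Starting from $x^1$, iterate
$$x\leftarrow x-J\big(\mu(x)-(0,\,a+t(A-a))\big)$$
modulo $t^{n+1}$. Each iteration raises the order of the residual, which therefore vanishes after $n$ iterations. Then $G(x)=F(a+t(A-a))$, and the sum of the coefficients of this polynomial in $t$ is $F(A)$. The constant terms of all intermediate series are independent of $A$. Each holomorphic step can thus be replaced by a fixed Taylor polynomial with at most $(n+1)^r$ terms. ∎

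## 3 Cauchy kernels and their properties

In this section, we prove the first part of Theorem 2.4. The classical Cauchy kernel satisfies a partial fraction identity that fails on a general curve. We show that its failure, to all orders, is confined to one finite-dimensional space.

### 3.1 Sums over paths

Let $S$ be a Cauchy kernel whose poles along $\Sigma\times C$ and $C\times\Sigma$ have order at most $\nu$. Let $h=(h_1,\dots,h_d)$ be a basis of the rational functions on $C$ that are regular on $C^\circ$ and have poles of order at most $2\nu$. Modulo squares of the variables $\varepsilon_j$, define
$$\Psi(p)=1+\sum_{m\ge1}\ \sum_{j_1,\dots,j_m\text{ distinct}}S(p,q_{j_1})S(q_{j_1},q_{j_2})\cdots S(q_{j_{m-1}},q_{j_m})\,\varepsilon_{j_1}\cdots\varepsilon_{j_m}.$$
Let $\Psi_j$ be the same sum without the index $j$. Splitting off the first step of a path gives
$$\Psi(p)=1+\sum_jS(p,q_j)\,\varepsilon_j\Psi_j(q_j).\tag{3}$$

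**Lemma 3.1.** *There is a formal power series $\theta(p;\zeta)$ in $d$ variables, depending only on $S$ and with coefficients regular on $C^\circ$, such that*
$$\log\Psi(p)=\sum_j\varepsilon_jS(p,q_j)+\theta\Big(p;\sum_j\varepsilon_jh(q_j)\Big).$$

*Proof.* Let $\phi_m(p;q_1,\dots,q_m)$ be the coefficient of $\varepsilon_1\cdots\varepsilon_m$ in $\log\Psi(p)$. Then $\phi_1=S$. In general, $\phi_m$ is a linear combination of products over paths that start at $p$ and partition the indices. In each product, $q_j$ occurs once as a second argument of $S$ and at most once as a first argument, and no pair of points is joined twice. The poles along $q_j\in\Sigma$ therefore have order at most $2\nu$, and those along diagonals are at most simple.

A symmetric function cannot have a simple pole along $q_j=q_l$. To examine $p=q_1$, write $\Psi=\Psi_1+\varepsilon_1\Psi'$, so that
$$\log\Psi=\log\Psi_1+\varepsilon_1\Psi'/\Psi_1.$$
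Up to terms without a pole along $p=q_1$, we have $\Psi'(p)=S(p,q_1)\Psi_1(q_1)$, and hence $\Psi'(p)/\Psi_1(p)=S(p,q_1)$. This pole thus occurs only in $\phi_1$.

It follows that for $m\ge2$,
$$\phi_m=\sum_{a_1,\dots,a_m}c_{a_1\dots a_m}(p)\,h_{a_1}(q_1)\cdots h_{a_m}(q_m),$$
with coefficients that are symmetric in their indices and regular on $C^\circ$. The series
$$\theta(p;\zeta)=\sum_{m\ge2}\frac1{m!}\sum_{a_1,\dots,a_m} c_{a_1\dots a_m}(p)\,\zeta_{a_1}\cdots\zeta_{a_m}$$
has the required property. ∎

### 3.2 A determinant formula

Let $q_1,\dots,q_N\in C^\circ$ be distinct, and let $p_1,\dots,p_N\in C^\circ\setminus\{q_1,\dots,q_N\}$. Put $S_{jl}=S(q_j,q_l)$ for $j\ne l$ and $S_{jj}=0$. We define
$$\lambda_l=\sum_iS(p_i,q_l)-\sum_jS_{jl},\qquad \Theta(\zeta)=\sum_i\theta(p_i;\zeta)-\sum_j\theta(q_j;\zeta),$$
$$B_{jl}(\zeta)=S_{jl}+h(q_l)\cdot\nabla_\zeta\theta(q_j;\zeta).$$

**Theorem 3.2.** *For every Cauchy kernel,*
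$$\operatorname{per}[S(p_i,q_j)]=\Big\langle e^{\Theta(\zeta)}\det\Big(B(\zeta)+\operatorname{diag}\big(\lambda_l+h(q_l)\cdot\zeta^*\big)\Big)\Big\rangle.\tag{4}$$

*Proof.* Let $z_j=\varepsilon_jf_j(\varepsilon)$ be a formal change of variables with $f_j(0)=1$. For any power series $H$, the invariance of the residue of $H\,dz/(z_1\cdots z_N)^2$ gives Jacobi's formula (see [14])
$$[z]H=[\varepsilon]\,\frac{H(z(\varepsilon))}{f_1\cdots f_N}\det\big(\delta_{jl}+\varepsilon_j\,\partial_{\varepsilon_l}\log f_j\big).$$
We apply it to $H=\prod_i\big(1+\sum_jS(p_i,q_j)z_j\big)$ and
$$\log f_j=\sum_lS_{jl}\varepsilon_l+\theta(q_j;\zeta_\varepsilon),\qquad\zeta_\varepsilon=\sum_l\varepsilon_lh(q_l).$$
Then $\partial_{\varepsilon_l}\log f_j=B_{jl}(\zeta_\varepsilon)$. From now on, we compute modulo squares. By Lemma 3.1, $f_j$ and $\Psi_j(q_j)$ differ by a multiple of $\varepsilon_j$. Hence $z_j=\varepsilon_j\Psi_j(q_j)$, and (3) gives $H=\prod_i\Psi(p_i)$. By (1) and Lemma 3.1, the permanent equals
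$$[\varepsilon]\;e^{\Theta(\zeta_\varepsilon)}\prod_l(1+\varepsilon_l\lambda_l)\,\det\big(\delta_{jl}+\varepsilon_jB_{jl}(\zeta_\varepsilon)\big).$$
For any series $E$, Taylor's formula reads
$$E(\zeta_\varepsilon)=\Big\langle E(\zeta)\prod_l\big(1+\varepsilon_lh(q_l)\cdot\zeta^*\big)\Big\rangle.$$
It remains to use the expansion in principal minors,
$$[\varepsilon]\prod_l(1+\varepsilon_lw_l)\det(\delta_{jl}+\varepsilon_jB_{jl})=\det(B+\operatorname{diag}w),$$
with $w_l=\lambda_l+h(q_l)\cdot\zeta^*$. ∎

For $S=1/(p-q)$, we have $\theta=0$, and (4) reduces to the determinant known from Gaudin models [6].

**Corollary 3.3.** *A kernel of Cauchy type is tractable on the sets $U,V$ of Definition 2.2.*

*Proof.* The factors $\rho,\sigma$ can be pulled out of the permanent. In (4), we may truncate at degree $N$ in each of the $2d$ variables. A division-free determinant algorithm [15] then takes $N^{O(d)}$ operations.

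To treat coincident $q_j$, fix finitely many meromorphic vector fields such that at each point of $C^\circ$ one of them is holomorphic and nonzero. Move $q_j$ for time $jt$ along the first such field. The points are distinct for small $t\ne0$, and the matrix entries in (4) have at most simple poles in $t$. Their expansions to order $t^N$ determine the constant term of (4), which is the desired permanent. After testing which points coincide, every coefficient needed is an analytic function of at most two particles. ∎

This proves the first part of Theorem 2.4. No work is hidden in the coefficients of $\theta$. Those of degree at most $N$ have poles of order at most $\nu N$, so they are combinations of $O(N)$ fixed rational functions.

### 3.3 Positive definite examples

**Example 3.4 (Genus zero).** The kernel $\operatorname{sech}(x-y)=2e^xe^y/(e^{2x}+e^{2y})$ is of Cauchy type. Borchardt's identity gives
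$$\operatorname{per}[\operatorname{sech}(x_i-y_j)]=\frac{\det[\operatorname{sech}^2(x_i-y_j)]}{\det[\operatorname{sech}(x_i-y_j)]}.$$
The quotient construction of [1] is thus exact for this kernel. Its Fourier transform is positive, so the product kernel is universal [16]. By [1], the space induced by $k_s$ is dense in the continuous symmetric functions on a cube. △

**Example 3.5 (Genus one).** The Jacobi elliptic function $\operatorname{dn}$, with quarter periods $\mathsf K$ and $i\mathsf K'$, has positive Fourier coefficients and defines a universal kernel on the circle. The function $\operatorname{dn}(x-y)/(\operatorname{dn}x\,\operatorname{dn}y)$ has periods $2\mathsf K$ and $2i\mathsf K'$ in each variable. Its only pole depending on both variables is the simple pole $x=y+i\mathsf K'$. The kernel is therefore tractable. △

**Example 3.6 (Arbitrary genus).** For $g\ge1$, let $R(x)=x-\sum_{j=1}^g(x+j)^{-1}$ and
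$$k(x,y)=\frac{\sqrt{R(x)}-\sqrt{R(y)}}{x-y},\qquad x,y>g.$$
Since $\sqrt R$ maps the upper half-plane into itself, $k$ is positive definite by Loewner's theorem. It comes from the Cauchy kernel $(w+w')/(x-y)$ on the curve $w^2=R(x)$ of genus $g$, with $u$ and $v$ taking values on opposite sheets. △

## 4 Tractable kernels and their properties

We now prove the second part of Theorem 2.4. Throughout this section, $k$ is tractable and not of finite rank. We shrink $\mathbb X$ and $\mathbb Y$ to balls on which the algorithms are correct and $k$ has no zeros. By the identity theorem, the rank remains infinite. The transposed kernel satisfies the same assumptions.

The polynomials below depend on a list of nodes, which are treated as constants. We call them *easy* if they have arithmetic circuits of size polynomial in the number of nodes, with a bound independent of their positions.

### 4.1 Products of kernel sections

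Given nodes $y_0,\dots,y_n$, put
$$g_j=\frac{k(\cdot,y_j)}{k(\cdot,y_0)},\qquad \mathcal V=\operatorname{span}\{1,\ g_j\ (1\le j\le n),\ g_ig_j\ (1\le i<j\le n)\}.\tag{5}$$
For a complex linear functional $s$ on $\mathcal V$ that vanishes on $1,g_1,\dots,g_n$, and for $b\in\mathbb C^n$, define
$$H(s,b)=\sum_{\mathfrak m}\ \prod_{\{i,j\}\in\mathfrak m}s(g_ig_j)\prod_{j\text{ unmatched}}b_j.$$
The sum runs over all matchings of $\{1,\dots,n\}$, perfect or not.

**Proposition 4.1.** *If $1,g_1,\dots,g_n$ are linearly independent, then $H$ is easy.*

*Proof.* For a list $x=(x_1,\dots,x_L)$ with $L\ge n$, let
$$\Pi_x=\prod_{i=1}^L\Big(1+\sum_jz_jg_j(x_i)\Big),\qquad s_x(w)=\sum_{i=1}^Lw(x_i).$$
The kernel permanent with rows $x$ and columns $y_1,\dots,y_n,y_0,\dots,y_0$ equals $(L-n)!\prod_ik(x_i,y_0)\cdot[z]\Pi_x$. We can thus compute $[z]\Pi_x$ at polynomial cost. Modulo squares,
$$\log\Pi_x=\sum_js_x(g_j)z_j-\sum_{i<j}s_x(g_ig_j)z_iz_j+\text{terms of degree at least three}.\tag{6}$$

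Directional derivatives at points of $\mathbb X$ span the real functionals on $\mathcal V$ that vanish on constants. For $L=\dim\mathcal V$, there is therefore a list $x^0$ at which $x\mapsto s_x-s_{x^0}$ is a submersion onto this space. For lists $x,x'$ near $x^0$, put
$$s=s_x-s_{x^0},\qquad b_j=(s_{x'}-s_{x^0})(g_j).$$

The expression $[z]\Pi_x^\alpha\Pi_{x'}^\beta\Pi_{x^0}^\gamma$ is a polynomial of degree at most $n$ in the exponents. Its values on $\{1,\dots,n+1\}^3$ are obtained by repeating rows. By interpolation, we can compute the coefficients of
$$[z]\,(\Pi_x/\Pi_{x^0})^{-\alpha}(\Pi_{x'}/\Pi_{x^0})^\beta.$$
Let $G(x,x')$ be the sum of the coefficients of $\alpha^a\beta^c$ with $2a+c=n$. If $s(g_j)=0$ for all $j$, then by (6) each factor $\alpha$ carries at least two variables $z_j$, and each factor $\beta$ at least one. Only the lowest-order terms contribute to $G$, so that $G=H(s,b)$.

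Let $\mu'=(s(g_j))_j$. Let $\mu''$ consist of $b$ and the values of $s$ on elements that complete $1,g_1,\dots,g_n$ to a basis of $\mathcal V$. Then $(\mu',\mu'')$ is a submersion near $(x^0,x^0)$.

On the manifold $\{\mu'=0\}$, each value tested by an algorithm either vanishes identically on the open set under consideration or has constant sign on a smaller one. After finitely many such restrictions, all our calls follow fixed paths. Deleting the tests gives an analytic computation without branching that agrees with $G$ on an open part of the manifold. We complexify it and apply Lemma 2.5. ∎

### 4.2 Matching polynomials of singular kernels

If the generators in (5) are independent, then $H(s,0)$ is the generic perfect matching polynomial. In general, $H$ may have only $O(n)$ variables. The next result shows that a pole can compensate for this.

Let $\kappa(\xi,\eta)=c(\xi,\eta)/(\xi-\eta)^m$, where $m\ge1$ and $c$ is holomorphic and nonzero on a bidisc about the origin. Assume that $\kappa=P/Q$ for holomorphic functions $P,Q$ of finite rank. For row nodes $\xi_i$ and column nodes $\eta_j$ with $\xi_i\ne\eta_j$, define
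$$M(a,b)=\sum_{\mathfrak m}\prod_{(i,j)\in\mathfrak m}a_i\,\kappa(\xi_i,\eta_j)\,b_j,$$
where $\mathfrak m$ runs over all partial matchings of rows with columns.

**Proposition 4.2.** *If $M$ is easy for pairwise distinct real nodes near the origin, then* VP = VNP.

*Proof.* We take all nodes from an interval of numbers $t$ for which neither $Q(\cdot,t)$ nor $Q(t,\cdot)$ vanishes identically. Write $\kappa_j=\kappa(\cdot,\eta_j)$ and $\beta=\sum_jz_j\kappa_j$. Then
$$M(a,b)=\prod_j(1+b_j\partial_{z_j})\prod_i\big(1+a_i\beta(\xi_i)\big)\Big|_{z=0}.$$

*Step 1: Rows can be replaced by functionals.* Fix $n$ columns, possibly repeated, such that $M$ is easy for all lists of distinct rows. For $1\le l\le n$, let $\mathcal W_l$ be the span of the $l$-fold products of the $\kappa_j$. After multiplication by $\prod_jQ(\cdot,\eta_j)^l$, its elements are polynomials of degree $ln$ in a fixed finite set of functions. Hence $\dim\mathcal W_l=n^{O(1)}$. For $s_l\in\mathcal W_l^*$, put
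$$\widetilde M(s,b)=\prod_j(1+b_j\partial_{z_j})\exp\Big(\sum_{l=1}^ns_l(\beta^l)\Big)\Big|_{z=0}.$$
This polynomial has degree at most $2n$. It specializes to $M(a,b)$ for
$$s_l=-\frac1l\sum_i(-a_i)^l\,\delta_{\xi_i},\tag{7}$$
where $\delta_\xi$ is evaluation at $\xi$.

The derivative of (7) with respect to $a_i$ is $\big((-a_i)^{l-1}\delta_{\xi_i}\big)_l$. Such vectors span $\bigoplus_l\mathcal W_l^*$, because $\sum_l(-a)^{l-1}w_l(\xi)\equiv0$ forces all $w_l$ to vanish. Choose a basis among them and perturb the $\xi_i$ to make them distinct. Then (7) is a submersion at the corresponding $a$, and $\widetilde M$ is easy by Lemma 2.5. Specializing again shows that $M$ is also easy for repeated rows.

*Step 2: Columns may be repeated.* Apply Step 1 with rows and columns exchanged. It shows that $M$ is easy for distinct rows and arbitrary columns. By Step 1 itself, $\widetilde M$ is then easy for arbitrary columns.

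*Step 3: Quadratic forms on the discrete cube.* Take $2n$ distinct columns. The $\kappa_j$ have different poles and are thus independent. For generic nodes and every $i$, the Wronskian of $(\kappa_j)_{j\ne i}$ is consequently nonzero at $\eta_i$. For $j\ne i$, there is hence a combination $\ell_{ij}$ of the Laurent coefficients of orders $0,\dots,2n-2$ at $\eta_i$ such that $\ell_{ij}(\kappa_l)=\delta_{jl}$ for all $l\ne i$.

Choose a polynomial $\chi$ of degree less than $4n$ with
$$\chi(t)\equiv0\pmod{t^{2n}},\qquad\chi(t)\equiv t-1\pmod{(t-1)^{2n}}.$$
Let $z\in\{0,1\}^{2n}$ and $\beta_i=\beta-z_i\kappa_i$. Then $\beta/\kappa_i=z_i+\beta_i/\kappa_i$, and the second term vanishes at $\eta_i$. Therefore
$$\kappa_i\,\chi(\beta/\kappa_i)=z_i\beta_i+O\big((\xi-\eta_i)^{2n-1}\big),$$
and so
$$\ell_{ij}\big(\kappa_i\,\chi(\beta/\kappa_i)\big)=z_iz_j.$$
The left-hand side has the form $\sum_{1\le l<4n}s_l(\beta^l)$. For any $n\times n$ matrix $A$, we thus obtain functionals $s_l$, linear in $A$, such that
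$$q(z):=\sum_{1\le l<4n}s_l(\beta^l)=\sum_{i,j=1}^nA_{ij}z_iz_{n+j}\qquad\text{on }\{0,1\}^{2n}.\tag{8}$$

*Step 4: The permanent.* Repeat each column $4n^2$ times, and let $z_j$ now denote the sum of the variables of its copies. Given $\tau\in\mathbb C$, factor the Taylor polynomial of degree $4n^2$ of $1+\tau(e^t-1)$ as $\prod_\nu(1+b_\nu t)$, and give the copies the weights $b_\nu$. On polynomials of degree at most $4n^2$, the differential operator in $\widetilde M$ acts as $\prod_j(1+\tau\Delta_j)$, where $\Delta_j$ is the forward difference in $z_j$.

The coefficient of $t^n$ in $\widetilde M(ts,b)$ is therefore $\prod_j(1+\tau\Delta_j)\,q^n/n!$, evaluated at $z=0$. Its coefficient of $\tau^{2n}$ is
$$\frac1{n!}\Delta_1\cdots\Delta_{2n}\,q^n\Big|_{z=0}.$$
This depends only on values on the cube, so we may replace $q$ by the quadratic form in (8). The differences annihilate every monomial except $z_1\cdots z_{2n}$, and the result is $\operatorname{per}A$. Both coefficients can be extracted by interpolation. ∎

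### 4.3 The curve of a tractable kernel

Assume from now on that VP ≠ VNP. Let $K$ be the field of meromorphic functions on $\mathbb X$ generated over $\mathbb C$ by all ratios $k(\cdot,y)/k(\cdot,y')$. Define $K'$ on $\mathbb Y$ analogously.

**Lemma 4.3.** *The fields $K,K'$ are the function fields of smooth irreducible affine varieties $X,Y$. With the induced maps $u,v$ and suitable points $x_0,y_0$, there is a rational function $S$ on $X\times Y$ such that*
$$k(x,y)=k(x,y_0)\,k(x_0,y)\,S(u(x),v(y)).\tag{9}$$
*The varieties can be chosen so that:*

*(a) The functions $S(p,\cdot)$, $p\in X$, are pairwise non-proportional, and so are the functions $S(\cdot,q)$, $q\in Y$.*

*(b) The polar set $Z$ of $S$ is non-empty, and each of its components dominates both $X$ and $Y$.*

The maps $u,v$ are analytic on dense open sets. By the identity theorem, they send non-empty open sets to Zariski dense sets.

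*Proof.* Call $(y_0,\dots,y_n)$ *free* if the generators in (5) are linearly independent. If there were free tuples of every length, Proposition 4.1 would give small circuits for the generic perfect matching polynomial, and hence for the permanent. There is thus a free tuple of maximal length. Such tuples form an open set.

Appending any $y$ creates a relation
$$\frac{k(\cdot,y)}{k(\cdot,y_0)}\,Q_y=P_y,\qquad 0\ne Q_y\in\operatorname{span}\{1,g_j\},\quad P_y\in\mathcal V.$$
Hence $K=\mathbb C(g_1,\dots,g_n)$ for every free tuple of maximal length. Likewise, $K'$ is finitely generated. This gives $X$ and $Y$.

Fix $x_0$ and put $\tilde k(x,y)=k(x,y)/(k(x,y_0)k(x_0,y))$. For each fixed $x$, the vector with entries $1,g_j,g_ig_j,\tilde k,\tilde kg_j$ has coordinates in $K'$. By the relations above, all maximal minors formed from these vectors vanish. They are thus annihilated by a nonzero vector over $K'$. This yields $\tilde kQ=P$ with $P,Q\in K\otimes_{\mathbb C}K'$, and $Q\ne0$ by freeness. We obtain (9) with $S=P/Q$.

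For (a), choose a generic free tuple $(y_j')$ of maximal length. The ratios $S(\cdot,v(y_j'))/S(\cdot,v(y_0'))$ generate $K$. After shrinking $X$, the function $S$ is regular and nonzero on each $X\times\{v(y_j')\}$, and these ratios separate the points of $X$. We treat $Y$ in the same way.

For (b), an irreducible hypersurface that does not dominate a factor is the preimage of a hypersurface in that factor, and can be removed by shrinking. If no pole remained, $S$ would lie in $\mathbb C[X]\otimes\mathbb C[Y]$, and $k$ would have finite rank. ∎

Let $Z^\circ\subset Z$ consist of the points near which $S=c/f^m$, where $c$ is regular and nonzero and $f$ is a local equation of $Z$ whose differentials along $X$ and along $Y$ are both nonzero. By (b), the set $Z^\circ$ is Zariski open and dense in $Z$.

**Lemma 4.4.** *If $(p,v(y))\in Z^\circ$, then the pole at this point is simple, and there is no $p'\ne p$ with $(p',v(y))\in Z^\circ$.*

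*Proof.* We reduce both assertions to Proposition 4.2.

Take a holomorphic disc in $X$ through $p$ on which $f(\cdot,v(y))$ has a simple zero. As $y$ varies, this zero moves analytically. It is not constant, since otherwise $v$ would map an open set into the proper subvariety $\{q:(p,q)\in Z\}$. After a generic small change of $y$, with $p$ following the zero, its derivative in a generic real direction $e$ is nonzero. We can then parametrize the disc by $\xi\mapsto p(\xi)$ so that
$$S\big(p(\xi),v(y+\eta e)\big)=\frac{c(\xi,\eta)}{(\xi-\eta)^m},\qquad c(0,0)\ne0.$$

In (5), use a generic reference node $y_*$ in place of $y_0$, and the nodes $y+t_je$ with small distinct real $t_j$. The functions $g_j\in K$ restrict to the disc as $\gamma(\cdot,t_j)$, where
$$\gamma(\xi,\eta)=\frac{k(x_0,y+\eta e)}{k(x_0,y_*)}\cdot\frac{S(p(\xi),v(y+\eta e))}{S(p(\xi),v(y_*))}.$$
Since $S$ is rational, $\gamma$ is a quotient of functions of finite rank. The functions $1,g_1,\dots,g_n$ are independent because their poles differ. For $w\in\mathcal V$, the restriction of $w/g_i$ to the disc is holomorphic at $t_i$.

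*A multiple pole.* If $m\ge2$, let $\ell_i(w)$ be the derivative of $w/g_i$ at $t_i$, and put $\kappa=\partial_\xi\gamma$.

*Two simple poles.* If a second point $p'$ exists, the same generic $y$ and $e$ give a second disc, with functions $c'$ and $\gamma'$. By Lemma 4.3(a), a generic $y_*$ satisfies
$$\frac{c(0,0)}{S(p,v(y_*))}\ne\frac{c'(0,0)}{S(p',v(y_*))}.$$
Thus $\kappa=\gamma-\gamma'$ has a simple pole with nonzero residue at the origin. Let $\ell_i(w)$ be the difference of the values of $w/g_i$ at $t_i$ on the two discs.

In either case, $\kappa$ is of the form considered in Section 4.2. Furthermore,
$$\ell_i(g_ig_j)=\kappa(t_i,t_j)\qquad(j\ne i),$$
and $\ell_i$ vanishes on all other generators in (5), including $1,g_1,\dots,g_n$.

Divide the indices into a set $I$ of rows and a set of columns. In Proposition 4.1, put $s=\tau\sum_{i\in I}a_i\ell_i$, and $b_i=\tau$ for $i\in I$. Edges between columns have weight zero. Unmatched rows and all other edges carry one factor $\tau$ each. The coefficient of $\tau^{|I|}$ in $H$ therefore selects the matchings without edges between rows. Replacing the column weights $b_j$ by $1/b_j$ and multiplying by their product gives $M(a,b)$. Lemma 2.5 removes the divisions. Hence $M$ is easy, contrary to Proposition 4.2. ∎

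*Proof of Theorem 2.4, part 2.* The fibers of $Z^\circ\to Y$ have dimension $\dim X-1$, and a generic fiber meets every component of $Z^\circ$. Since the image of $v$ is Zariski dense, Lemma 4.4 shows that the generic fiber is one point and that the pole is simple. Thus $X$ is a curve, $Z$ is irreducible, and $Z\to Y$ is birational. The transposed argument shows that $Y$ is a curve and that $Z\to X$ is birational.

Let $C$ be the smooth projective model of $Z$. The two projections identify $X$ and $Y$ with cofinite subsets of $C$, and $Z$ with part of the diagonal. With $C^\circ=X\cap Y$, the function $S$ is a Cauchy kernel. Restricting (9) to a neighborhood of a generic point gives (2). ∎

**Remark 4.5.** The linear dependences in the proof of Lemma 4.3 persist on the original domains by the identity theorem. Passing to small balls therefore did not change the fields $K,K'$, and (9) holds globally as an identity of meromorphic functions.

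**Remark 4.6.** A quotient of determinants is undefined where its denominator vanishes, so one may wish to admit algorithms that are correct only on a dense open subset of $U^N\times V^N$. Tractability was used only in Proposition 4.1. There, we can shift the inputs of each call by arbitrarily small constants so that, near $(x^0,x^0)$, the call is correct and follows a fixed path. Lemma 2.5 then gives circuits of polynomial size whose outputs converge coefficientwise to $H$ as the shifts tend to zero. All subsequent reductions are continuous in these coefficients. The classification thus also holds for such algorithms under the stronger hypothesis $\mathrm{VNP}\not\subset\overline{\mathrm{VP}}$, which states that the permanent is not a coefficientwise limit of circuits of polynomial size [17].

## 5 Applications

We now return to the choice of kernels for symmetric learning problems. Both results assume VP ≠ VNP.

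### 5.1 Particles in two or more dimensions

**Corollary 5.1.** *Let $D\ge2$, and let $k$ be a tractable analytic kernel on $\mathbb X\times\mathbb X$. Then either $k$ has finite rank, or every open subset of $\mathbb X$ contains points $x\ne x'$ for which $k(x,\cdot)$ and $k(x',\cdot)$ are proportional. In particular, $k$ is neither strictly positive definite nor universal.*

*Proof.* Suppose that the rank is infinite, so that (2) holds. Fix a generic $y_0\in V$. The real functions $g_y=k(\cdot,y)/k(\cdot,y_0)$, $y\in V$, factor through $u$. Their differentials are complex multiples of $du$ and hence pairwise linearly dependent. By the identity theorem, this holds wherever they are defined.

Some $g_{y_1}$ is not constant. Near a generic point, its level sets are connected manifolds of dimension $D-1\ge1$, and all $g_y$ are constant on them. Two points of one level set have proportional sections on $V$, and therefore on $\mathbb X$. ∎

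Both alternatives carry over to $k_s$. For bosons in the plane or in space, no choice of analytic one-particle kernel gives a symmetrized product kernel that is both universal and tractable.

### 5.2 Particles on a line

**Corollary 5.2.** *Let $f\ne0$ be an even real analytic function on $\mathbb R$ that tends to zero at infinity. The kernel $f(x-y)$ is tractable if and only if $f(t)=c\operatorname{sech}(t/\sigma)$ for some $c\ne0$ and $\sigma>0$.*

*Proof.* Sufficiency follows from Example 3.4. For the converse, finite rank would make $f$ an exponential polynomial, which cannot decay in both directions. Hence $K=\mathbb C(C)$ as in Section 4.3. Since $K$ is generated by real functions, $C$ is a real curve, and $u$ extends to an analytic map from $\mathbb R$ into one of the circles of $C(\mathbb R)$.

By Remark 4.5, translations act on $K$. Thus $u(x+t)=\varphi_t(u(x))$ for commuting automorphisms $\varphi_t$ of $C$. If $\varphi_t$ were the identity for some $t\ne0$, then $f(\cdot+t)$ would be a multiple of $f$, contradicting the decay. An automorphism $\varphi_t$ that fixes one point of the orbit fixes the whole orbit and is the identity. So $u$ is injective.

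The map $u$ therefore has a limit at $+\infty$, which is fixed by all $\varphi_t$. In positive genus, only finitely many automorphisms fix a given point, so $C$ is the sphere. In a real coordinate that puts the fixed point at infinity, the $\varphi_t$ are affine and $u'$ is an exponential. Hence $K=K'$ is either $\mathbb C(x)$ or $\mathbb C(e^{ax})$ with $a>0$.

Simultaneous translation of $x$ and $y$ changes $S$ only by a factor of rank one. Its finitely many zero and polar curves that depend on both variables are thus invariant, and have the form $x-y=\mathrm{const}$. Up to a factor of rank one, $f(x-y)$ is consequently a rational function $R$ of $x-y$ or of $e^{a(x-y)}$. A stationary kernel of rank one is exponential, so
$$f(t)=e^{bt}R(t)\qquad\text{or}\qquad f(t)=e^{bt}R(e^{at}).$$
Here $R$ has exactly one pole in $\mathbb C$ or in $\mathbb C\setminus\{0\}$, respectively, and this pole is simple.

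In the first case, evenness puts the pole at $t=0$, which is impossible. In the second case, evenness and regularity put it at $e^{at}=-1$. Then $f(t)\cosh(at/2)$ is a finite sum of exponentials whose exponents differ by integer multiples of $a$. Decay confines their real parts to $(-a/2,a/2)$, so there is only one exponent. By evenness, it is zero. ∎

In particular, the Gaussian, rational quadratic, inverse multiquadric, and sinc kernels are intractable already for $D=1$.

## 6 Conclusion

We classified the analytic product kernels whose symmetrization can be evaluated exactly at polynomial cost. Apart from finite rank, and unless VP = VNP, the only mechanism is a single simple pole on an algebraic curve. It is available in every genus, but it yields universal kernels only for one-dimensional particles.

The lower bounds concern exact evaluation. For nonnegative kernels, randomized approximation to relative error $\varepsilon$ remains possible in time polynomial in $N$ and $1/\varepsilon$ [18]. The theorem also leaves open symmetric kernels that are not symmetrized products, as well as kernels that are not analytic. Another question is whether (4) can be evaluated at a cost whose exponent does not grow with the genus.
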